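# Beyond VC Dimension: SELECTION in Threshold Circuits of Bounded Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that a threshold circuit of depth $D$, with arbitrary real weights, needs $\Omega(n/(D\log^* n)^4)$ gates to compute the SELECTION function on $n$ data bits. For constant depth this is within a factor $O((\log^* n)^4)$ of the upper bound $n+1$. The previous lower bound was $\Omega(n/\log n)$, obtained by Koiran from the VC dimension. We show that his method cannot give more, even in constant depth, and that $O(n/\log n)$ sigmoidal gates suffice in depth three. For threshold circuits of unrestricted depth the gap remains open.

## 1 Introduction

The SELECTION function, also known as the multiplexer, takes $n$ data bits and an address, and returns the addressed bit. Koiran [8] used it to bring the VC dimension into circuit complexity. For threshold circuits he obtained a lower bound of $\Omega(n/\log n)$ gates from the estimate of Baum and Haussler [2], and an upper bound of $n+1$ gates in depth two. He asked for this gap to be closed. In particular, he raised the question of turning Maass's constant-depth networks of superlinear VC dimension [10] into circuits of size $O(n/\log n)$ for SELECTION. At issue is whether a network that stores $\log n$ bits in each programmable parameter can also read $\log n$ input bits through each gate.

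Stronger bounds are known for other functions. Inner product requires a linear number of threshold gates at any depth [4, 14], and Kane and Williams [7] proved superlinear bounds in depth two. The linear bounds rest on decision-tree and communication arguments. These say little about SELECTION, which has a decision tree of depth $\log n+1$. To our knowledge, Koiran's bound for threshold circuits had not been improved, even in constant depth. His method also underlies the recent $\Omega(n/\log n)$ bound of Li, Reichman, Williams and Wu [9] for sigmoidal circuits of depth two.

Here we prove a lower bound of $\Omega(n/(D\log^* n)^4)$ threshold gates in depth $D$. This improves on [8] whenever $D=o((\log n)^{1/4}/\log^* n)$. In constant depth it rules out circuits of size $O(n/\log n)$, and determines the complexity up to a power of the iterated logarithm. It does not close the gap in unrestricted depth.

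The proof has to use a fact that the VC dimension method discards: the data bits enter each gate through a *linear* form. Indeed, we show that $O(n/\log n)$ threshold gates suffice in constant depth if the data may be encoded arbitrarily into the thresholds. The proof must also use the Boolean nature of the gates, since $O(n/\log n)$ sigmoidal gates suffice in depth three.

## 2 Technical preliminaries

Logarithms and entropies are in base 2. We write $\log^* n$ for the number of times the logarithm must be applied to $n$ to obtain a number at most 1. Throughout, $n\ge 2$ is a power of two, and
$$\mathrm{SELECTION}_n(x,y)=y_x,$$
where $y\in\{0,1\}^n$ is the *data* and $x\in\{0,1\}^{\log n}$ is the *address*.

**Definition 1** *A threshold gate with inputs $z_1,\dots,z_p$ outputs 1 if $\sum_i w_iz_i\ge\theta$, and 0 otherwise. A sigmoidal gate outputs $\sigma(\sum_i w_iz_i-\theta)$, where $\sigma(t)=1/(1+e^{-t})$. The weights $w_i$ and the threshold $\theta$ are arbitrary real numbers. A circuit is an acyclic network of gates with one output gate. Its size is the number of gates, and its depth is the largest number of gates on a path.*

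Wires may skip layers. A sigmoidal circuit accepts when its output is at least $1/2$.

**Definition 2** *A data gate is a gate with a wire coming from some $y_i$. Its level is the largest number of data gates on a path ending at it. The data depth of a circuit is the largest level of a data gate.*

We use the usual properties of Shannon entropy $H$, and three standard inequalities. For the first two, see [11].

- If $f:\{0,1\}^N\to\mathbb R$ changes by at most 1 when one bit is flipped, then for a uniform input and $u\ge 0$,
$$\Pr[f\le \mathbb Ef-u]\le e^{-2u^2/N}.\tag{1}$$
- If $f$ is defined on the $N$-element subsets of a finite set, and changes by at most 1 when one element is exchanged for another, then for a uniform subset and $u\ge0$,
$$\Pr[|f-\mathbb Ef|\ge u]\le 2e^{-u^2/(2N)}.\tag{2}$$
This is Azuma's inequality, with the elements exposed one at a time.
- A class of Boolean functions *shatters* a set if it realizes every function on that set. Its *VC dimension* is the largest size of a shattered set. By Sauer's lemma [15], a class of VC dimension $d\ge1$ on $\nu$ points has at most $(e\nu/d)^d$ members.

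The lower bound is proved as follows.

1. We choose disjoint blocks $B_0,\dots,B_L$ of data bits which, in terms of entropy, look alike to the data gates at every precision.
2. Without knowing the address, we restrict each block to a set of assignments on which the linear forms of the data gates vary little. Two different assignments survive in $B_0$.
3. We take an address at which these two assignments differ. We then fix $B_1,B_2,\dots$ in turn, so as to move the linear forms away from their thresholds. In the end no gate distinguishes the two assignments.

Step 3 relies on the next lemma. Its proof combines the collision estimate behind the leftover hash lemma [5] with the induction used in Pajor's form of Sauer's lemma [13].

**Lemma 1** *Let $q\ge3$ be an integer, $J$ a finite set, and $X$ a random vector in $\mathbb Z^J$ with finite support. Assume that*
$$\Pr[X_T=\xi]\le q^{-2|T|}\qquad\text{for all }T\subseteq J,\ \xi\in\mathbb Z^T.$$
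*Then there is a set $I\subseteq J$ with $|J\setminus I|\le 5|J|/q$ and the following property. For any sets $F_j$ of at most two integers each, some point $\xi$ in the support of $X$ satisfies $\xi_j\notin F_j$ for all $j\in I$.*

*Proof.* Let $Y\subseteq[q]^J$. Call $I\subseteq J$ *free* for $Y$ if, whenever at most two values are forbidden at each coordinate of $I$, some point of $Y$ avoids all the forbidden values. We claim that
$$|Y|\le\sum_{I\text{ free for }Y}(q-2)^{|I|}\,2^{|J\setminus I|}.\tag{3}$$

This is clear if $J$ is empty. Otherwise choose $j\in J$ and cut $Y$ into $q$ slices according to coordinate $j$. For $I\subseteq J\setminus\{j\}$, let $n_I$ be the number of slices for which $I$ is free. If $n_I\ge1$, then $I$ is free for $Y$. If $n_I\ge3$, then $I\cup\{j\}$ is also free for $Y$, since one of these slices is not forbidden. Hence
$$n_I\le 2\cdot\mathbf 1[I\text{ free for }Y]+(q-2)\cdot\mathbf 1[I\cup\{j\}\text{ free for }Y].$$
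Summing the induction hypothesis over the slices gives (3).

Now apply to each coordinate $X_j$ an independent, uniformly random function $h_j$ with values in $[q]$. If $X'$ is an independent copy of $X$, then
$$\Pr[h(X)=h(X')]=q^{-|J|}\sum_{T\subseteq J}(q-1)^{|T|}\Pr[X_T=X'_T]\le q^{-|J|}(1+1/q)^{|J|}.$$
A distribution on $K$ points has collision probability at least $1/K$. So for some $h$, the image $Y$ of the support of $X$ has at least $q^{|J|}e^{-|J|/q}$ points.

Let $I$ be a largest free set for this $Y$, and put $u=|J\setminus I|$. By (3),
$$|Y|\le 2^{-u}\sum_{I'\subseteq J}(q-2)^{|I'|}\,4^{|J\setminus I'|}=2^{-u}(q+2)^{|J|}\le 2^{-u}q^{|J|}e^{2|J|/q}.$$
Thus $2^u\le e^{3|J|/q}$, and $u\le5|J|/q$. To avoid the sets $F_j$, take a preimage of a point of $Y$ that avoids the sets $h_j(F_j)$. □

## 3 Lower and upper bounds

**Theorem 1** *There is an absolute constant $c>0$ such that every threshold circuit of depth $D$ computing* $\mathrm{SELECTION}_n$ *has at least $cn/(D\log^* n)^4$ gates.*

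Only the data gates matter, both for the size and for the depth. We prove the theorem in this stronger form.

**Theorem 2** *Suppose that* $\mathrm{SELECTION}_n$ *is computed by a circuit of data depth $D$ whose $m$ data gates are threshold gates. The other gates may compute arbitrary functions. Then $m\ge cn/(D\log^* n)^4$ for an absolute constant $c>0$.*

We first set up the proof and establish three lemmas. Let $L=\max(L_0,D\log^* n)$, where $L_0$ is a sufficiently large absolute constant. Assume for a contradiction that $m\le n/L^4$. Clearly $m\ge1$, so $n\ge L^4$. Put
$$N=\lfloor n/(L+1)\rfloor,\qquad \gamma=L^{-5/2}.$$
If $L_0$ is large enough, then $N\ge n/(2L)$ and
$$m\le \frac{2N}{L^3},\qquad \gamma N\ge\frac{\sqrt L}{2},\qquad \log\binom{n+m}{m}\le\frac{n}{L^4}\log\big(e(L^4+1)\big)\le\gamma N.\tag{4}$$

Let $A_j(y)$ be the linear form through which data gate $j$ reads $y$. After rescaling the gate, we may assume that $|A_j(y)|<1$ on $\{0,1\}^n$.

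A *profile* is a vector $s=(s_1,\dots,s_m)$ of nonnegative integers, giving a precision for each form. Profiles are compared coordinatewise. Write
$$Z_j^{u}(y)=\lfloor 2^{u}A_j(y)\rfloor,\qquad Z^s(y)=\big(Z_1^{s_1}(y),\dots,Z_m^{s_m}(y)\big).$$

For a set $B$ of data bits, we identify $z\in\{0,1\}^B$ with its extension by zeros. An *$s$-cell* of $B$ is a nonempty fiber of $Z^s$ on $\{0,1\}^B$. Let $H_B(s)$ be the entropy of $Z^s(z)$ for uniform $z\in\{0,1\}^B$. We have $H_B(0)\le m$ and $H_B(s)\le|B|$.

Three elementary facts will be used repeatedly.

- **Refinement.** $Z_j^{u+1}$ determines $Z_j^u$, and has at most two possible values given $Z_j^u$. So raising one coordinate of $s$ by one increases $H_B(s)$ by an amount in $[0,1]$.
- **Translation.** If a vector $d$ is known, each of $Z^s(z)$ and $Z^s(z+d)$ leaves at most $2^m$ possibilities for the other. This follows from the linearity of the $A_j$.
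- **Exactness.** There is an integer $u_0$ such that, for all $j$ and all $u\ge u_0$, the value $Z_j^u$ determines $A_j$ on $\{0,1\}^n$. We need no bound on $u_0$.

The first lemma shows that few profiles are essentially different, however large the weights are.

**Lemma 2** *There is a set $\mathcal S$ of at most $2^{\gamma N}$ profiles with the following property. For every profile $s$ there is $\tilde s\in\mathcal S$ such that $\tilde s\le s$ and, for all $B$,*
$$H_B(s)\le H_B(\tilde s)+3m.$$

*Proof.* Let $y$ be uniform on $\{0,1\}^n$. We define $\tilde s$ one coordinate at a time. Given $\tilde s_1,\dots,\tilde s_{j-1}$, put
$$f_j(u)=H\big(Z_j^u(y)\mid Z_1^{\tilde s_1}(y),\dots,Z_{j-1}^{\tilde s_{j-1}}(y)\big),\qquad \kappa_j=\lfloor f_j(s_j)\rfloor.$$
Let $\tilde s_j$ be the least $u\ge0$ with $f_j(u)\ge\kappa_j$. Then $\tilde s_j\le s_j$.

The nonnegative integers $\kappa_1,\dots,\kappa_m$ determine $\tilde s$. By the chain rule their sum is at most $H(Z^{\tilde s}(y))\le n$. So at most $\binom{n+m}{m}\le2^{\gamma N}$ profiles $\tilde s$ arise. Moreover,
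$$H\big(Z^s(y)\mid Z^{\tilde s}(y)\big)\le\sum_j\big(f_j(s_j)-f_j(\tilde s_j)\big)\le m.$$

Write $y=z+d$, where $z$ is the part of $y$ on $B$. As $z$ and $d$ are independent,
$$\begin{aligned}
H_B(s)-H_B(\tilde s)&=H\big(Z^s(z)\mid Z^{\tilde s}(z),d\big)\\
&\le H\big(Z^{\tilde s}(y)\mid Z^{\tilde s}(z),d\big)+H\big(Z^s(y)\mid Z^{\tilde s}(y)\big)+H\big(Z^s(z)\mid Z^s(y),d\big).
\end{aligned}$$
The first and last terms are at most $m$ by translation, and we have just bounded the middle one by $m$. □

**Lemma 3** *There are disjoint sets $B_0,\dots,B_L$ of $N$ data bits each such that, for all $p$ and all profiles $s$,*
$$|H_{B_p}(s)-H_{B_0}(s)|\le\frac{N}{20L}.$$

*Proof.* Let $G_B(s)$ be the conditional entropy of $Z^s(y)$ given the bits of $y$ outside $B$, for uniform $y$. By translation, $|G_B(s)-H_B(s)|\le m$. Adding one element to $B$ increases $G_B(s)$ by an amount in $[0,1]$. Hence exchanging one element changes it by at most 1.

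Choose the disjoint sets $B_0,\dots,B_L$ uniformly at random. The expectation of $G_{B_p}(s)$ does not depend on $p$. By (2), a deviation of $2N\sqrt\gamma$ from this expectation has probability at most $2e^{-2\gamma N}$. By (4),
$$(L+1)\cdot2^{\gamma N}\cdot2e^{-2\gamma N}<1.$$
So we can choose the sets so that no such deviation occurs for any $p$ and any $s\in\mathcal S$.

Lemma 2 now gives, for every profile $s$,
$$|H_{B_p}(s)-H_{B_0}(s)|\le4N\sqrt\gamma+5m=O(NL^{-5/4}).$$
This is at most $N/(20L)$ when $L_0$ is large. □

The next lemma finds a cell that is broken into small pieces by every refinement which adds much entropy. Its proof is a blowing-up argument in the sense of [1]. Related comparisons between the largest fiber of a linear form and its number of values appear in [6, 12].

**Lemma 4** *Let $|B|=N$ and let $s$ be a profile. There is an $s$-cell $C$ of $B$ with the following property. If $s'\ge s$ and $C$ contains an $s'$-cell $Q$ with $|Q|\ge2^{-\gamma N}|C|$, then*
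$$H_B(s')\le H_B(s)+\frac{N}{20L}.$$

*Proof.* Suppose that every $s$-cell $C$ has a counterexample $(s'_C,Q_C)$. Lemma 2 associates an element of $\mathcal S$ with each $s'_C$. Some $\tilde s\in\mathcal S$ is associated with a collection of cells $C$ that covers a fraction at least $2^{-\gamma N}$ of $\{0,1\}^B$.

Let $E$ be the union of the sets $Q_C$ over this collection. It has density at least $2^{-2\gamma N}$. On $E$, the value of $Z^s$ determines that of $Z^{\tilde s}$: it identifies $C$, and $Z^{\tilde s}$ is constant on $Q_C$ because $\tilde s\le s'_C$.

Let $z$ be uniform on $\{0,1\}^B$. Let $z^*$ be a point of $E$ nearest to $z$ in Hamming distance, and put $d=z^*-z$. Apply (1) to the distance from $E$, with $u$ equal to its expectation. We obtain $2^{-2\gamma N}\le e^{-2u^2/N}$, so $u\le N\sqrt\gamma$.

Thus $d\in\{-1,0,1\}^B$ has at most $N\sqrt\gamma$ nonzero coordinates on average. Writing $h_2$ for the binary entropy function, subadditivity and concavity give
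$$H(d)\le N\big(h_2(\sqrt\gamma)+\sqrt\gamma\big)=O(NL^{-5/4}\log L).$$

Given $d$ and $Z^s(z)$, there are at most $2^m$ possibilities for $Z^s(z^*)$. Each of them determines $Z^{\tilde s}(z^*)$, which leaves at most $2^m$ possibilities for $Z^{\tilde s}(z)$. Hence
$$H_B(\tilde s)\le H_B(s)+H(d)+2m.$$
For any $C$ in the collection, Lemma 2 then yields
$$H_B(s'_C)-H_B(s)\le H(d)+5m\le\frac{N}{20L}$$
when $L_0$ is large. This contradicts the choice of $s'_C$. □

*Proof of Theorem 2.* Fix the blocks of Lemma 3 and write $\Psi=H_{B_0}$. Let $G=\log^* n$, and define $a_1=1$ and $a_{g+1}=2^{a_g}$. Then $a_{G+1}\ge n$.

There are $DG\le L$ stages, indexed by the pairs $(\ell,g)$ with $1\le\ell\le D$ and $1\le g\le G$, in lexicographic order. The $p$-th stage uses block $B_p$. All data bits outside $B_0,\dots,B_{DG}$ are set to 0.

Stage $(\ell,g)$ receives a set $J_{\ell,g}$ of data gates of level $\ell$. It *settles* some of them, and the others form $J_{\ell,g+1}$. The set $J_{\ell,1}$ consists of all the $m_\ell$ data gates of level $\ell$. We also maintain a profile, initially 0, which only increases. Nothing in the construction of the stages depends on the address.

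**One stage.** Let $s$ be the current profile, $B_p$ the block, and $J=J_{\ell,g}$. Put
$$q=10\cdot2^{a_g},\qquad k=\frac{2\log q}{\gamma}.$$

*(i) Choosing a cell.* Take the $s$-cell $C$ of $B_p$ given by Lemma 4. Among all profiles $s'\ge s$ and all $s'$-cells $Q\subseteq C$, choose a pair that maximizes
$$\log|Q|+\gamma\Psi(s').\tag{5}$$
By exactness this expression takes finitely many values, so the maximum exists. This step is a form of the density restoration used in communication complexity [3], with the entropy of another block as the reward.

Comparison with the pair $(s,C)$ gives $|Q|\ge2^{-\gamma N}|C|$, since $0\le\Psi\le N$. By Lemma 4 and two applications of Lemma 3,
$$\Psi(s')-\Psi(s)\le\frac{3N}{20L}.\tag{6}$$
Set $Q_p=Q$.

*(ii) Choosing the precisions.* Starting from $s'$, go through the gates $j\in J$ in order. Raise coordinate $j$ of the profile, one unit at a time, until either that coordinate is at least $u_0$ or these increases have added at least $k$ to $\Psi$. Call $j$ *exact* if its coordinate ends up at least $u_0$.

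Let $J^*$ be the set of gates of $J$ that are not exact, and let $s''$ be the resulting profile. By refinement,
$$\Psi(s'')-\Psi(s')\le(k+1)|J|.\tag{7}$$

For $T\subseteq J^*$, let $s^T$ agree with $s''$ on $T$ and with $s'$ elsewhere. The increase of $\Psi$ recorded at $j\in J^*$ is at least $k$. It equals the entropy of $Z_j^{s''_j}$ on $B_0$, conditioned on $Z^{s'}$ and on the refined values of the earlier gates of $J$. Dropping the gates outside $T$ from the latter condition can only increase this entropy. So the chain rule gives
$$\Psi(s^T)-\Psi(s')\ge k|T|.$$

Let $z$ be uniform on $Q_p$, and put $X_j=Z_j^{s''_j}(z)$ for $j\in J^*$. A nonempty event $X_T=\xi$ is an $s^T$-cell contained in $C$. The maximality of (5) therefore implies
$$\Pr[X_T=\xi]\le2^{-\gamma k|T|}=q^{-2|T|}.$$
Let $I_p\subseteq J^*$ be the set that Lemma 1 provides for $X$. The stage settles the gates of $I_p$ and the exact gates. Thus
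$$|J_{\ell,g+1}|\le\frac{5|J_{\ell,g}|}{q}=\frac{|J_{\ell,g}|}{2a_{g+1}}.\tag{8}$$

*(iii) Leaving a margin.* Add $\lambda=\lceil\log L\rceil$ to every coordinate of $s''$. This is the profile passed to the next stage.

**The total cost.** By (8) and induction,
$$|J_{\ell,g}|\le\frac{m_\ell}{2^{g-1}a_g}.$$
In particular $|J_{\ell,G+1}|<1$, so every data gate is settled at some stage of its own level.

At stage $(\ell,g)$ we have $k+1\le11a_g/\gamma$. So the right-hand side of (7) is at most $11\cdot2^{1-g}m_\ell/\gamma$, and its sum over all stages is at most $22m/\gamma$. Step (iii) adds at most $\lambda m$ to $\Psi$ in each stage. By (4) and (6), the final profile $s^{\mathrm{fin}}$ satisfies
$$\Psi(s^{\mathrm{fin}})\le m+\frac{3N}{20}+\frac{22m}{\gamma}+L\lambda m\le\frac{3N}{20}+O\!\left(\frac{N}{\sqrt L}\right)<N.$$

Hence $Z^{s^{\mathrm{fin}}}$ is not injective on $\{0,1\}^{B_0}$. Let $Q_0$ consist of two distinct assignments in one $s^{\mathrm{fin}}$-cell. Fix an address $x$ at which they differ.

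**Fooling the circuit.** Consider the data vectors in $Q_0\times Q_1\times\dots\times Q_{DG}$. We go through the stages again. At the $p$-th stage we replace $Q_p$ by a single point $z_p\in Q_p$, in such a way that the gates settled at this stage become constant on the remaining product set.

Suppose that this has been done up to the $p$-th stage, which belongs to level $\ell$. The address is fixed, and all data gates of lower level are already constant. On the remaining set, each data gate $j$ of level $\ell$ therefore computes $\mathbf 1[A_j(y)\ge t_j]$ for a fixed real number $t_j$.

Let $s''$ be the profile from step (ii) of this stage. Apart from $B_p$, the blocks not yet fixed are $B_0$ and the blocks of later stages. There are at most $L$ of them. Each is confined to a cell of a profile whose $j$-th coordinate is at least $s''_j+\lambda$.

If $j$ is exact, these blocks make a constant contribution to $A_j$. The gate then becomes constant for any choice of $z_p$.

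If $j\in I_p$, put $w_j=2^{-s''_j}$. Since $L2^{-\lambda}\le1$, the total contribution to $A_j$ of the bits outside $B_p$ lies in some interval $[\alpha_j,\alpha_j+w_j]$. The gate becomes constant provided that
$$A_j(z_p)\notin[\,t_j-\alpha_j-w_j,\ t_j-\alpha_j\,).$$
This interval has length $w_j$, so it is enough to avoid two values of $Z_j^{s''_j}(z_p)$. By the choice of $I_p$, some $z_p\in Q_p$ avoids these values for all $j\in I_p$ at once.

After the last stage two data vectors remain, one for each element of $Q_0$. With address $x$, every data gate has the same output on both. The other gates do not read $y$ directly, so the circuit also has the same output on both. But the two vectors differ in position $x$, a contradiction.

We conclude that $m>n/L^4$, which proves the theorem with $c=L_0^{-4}$. □

We now show that Theorem 2 is out of reach of the method of [8]. That method absorbs each $A_j(y)$ into the threshold of gate $j$, and then treats these thresholds as free parameters. It uses only the fact that the resulting architecture computes every function of the address. Such an architecture can be small.

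**Theorem 3** *There is a threshold circuit of depth 4 and size $O(n/\log n)$, with $\log n$ inputs and fixed weights, which can be made to compute any function $\{0,1\}^{\log n}\to\{0,1\}$ by choosing the thresholds in one of its layers.*

*Proof.* We may assume that $n$ is large. Let $b=\lceil n^{1/3}\rceil$ and $\nu=\lceil b\log b\rceil$. Choose numbers $t_{v,i}$, for $v\in[\nu]$ and $i\in[b]$, independently and uniformly from $[2b]$. For $\theta\in[b]^b$ define $f_\theta:[\nu]\to\{0,1\}$ by
$$f_\theta(v)=\bigoplus_{i=1}^b\mathbf 1[\theta_i\ge t_{v,i}].$$
If $\|\theta-\theta'\|_1\ge b$, then for each $v$, independently,
$$\Pr[f_\theta(v)=f_{\theta'}(v)]=\frac12+\frac12\prod_i\Big(1-\frac{|\theta_i-\theta'_i|}{b}\Big)\le\frac34.$$

At most $2^b\binom{2b}{b}\le8^b$ vectors in $\mathbb Z^b$ have $\ell_1$ norm below $b$. So for independent uniform $\theta$ and $\theta'$,
$$\Pr[f_\theta=f_{\theta'}]\le(8/b)^b+(3/4)^\nu\le2^{-\nu/3}.$$
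We can therefore fix the $t_{v,i}$ so that there are at least $2^{\nu/3}$ distinct functions $f_\theta$. By Sauer's lemma they shatter a set of at least $\nu/20$ points. Choose a shattered set $V$ whose size is a power of two and at least $\nu/40$.

View the input as a pair $(u,v)$, where $v\in V$ and $u$ takes $n/|V|$ values. The first layer computes an indicator $e_{v'}$ of the event $v=v'$, for each $v'\in V$. For each possible value $u'$ of $u$ and each $i\in[b]$, the second layer has a gate testing whether
$$\theta_{u',i}-\sum_{v'\in V}t_{v',i}\,e_{v'}-b\cdot\mathrm{dist}(u,u')\ge0.$$
Here $\theta_{u',i}\in[b]$ is programmable, and the Hamming distance $\mathrm{dist}(u,u')$ is an affine function of the input bits.

Only gates with $u'=u$ can fire. The number $S$ of gates that fire in this layer is thus at most $b$, and its parity is $f_{\theta_u}(v)$. The last two layers compute this parity as $\sum_{l=1}^b(-1)^{l+1}\mathbf 1[S\ge l]$.

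Since $V$ is shattered and the vectors $\theta_u$ can be chosen separately, every function is obtained. The size is $|V|+bn/|V|+b+1=O(n/\log n)$. □

Theorem 1 also fails for sigmoidal gates. Koiran's circuit of size $O(\sqrt n)$ has large depth, but his idea of packing several data bits into one real number already helps in depth three.

**Theorem 4** $\mathrm{SELECTION}_n$ *has a sigmoidal circuit of depth 3 and size $O(n/\log n)$.*

*Proof.* Assume that $n\ge4$, and let $b$ be the power of two with $\frac14\log n<b\le\frac12\log n$. Write $x=bu+v$ with $0\le v<b$, and put $W_i=\sum_{l<b}2^ly_{bi+l}$. For each $i<n/b$, the first layer has a gate
$$g_i=\sigma\big(W_i-K\cdot\mathrm{dist}(u,i)\big).$$
As $K\to\infty$, the linear combination $T=v+\sum_ig_i$ tends to $v+\sigma(W_u)$. This limit takes $b2^b$ distinct values. It determines $v$ and $W_u$, and hence $y_x$.

Fix a large $K$. In the second layer, compare $T$ with the midpoint of each two consecutive limit values. Then $y_x$ is an affine function of the results, which the output gate compares with $1/2$. None of these comparisons is ever a tie, so they can be made by sigmoidal gates with sufficiently large weights. The size is $n/b+b2^b=O(n/\log n)$. □

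## 4 Final Remarks

The question of [8] is not completely settled. For threshold circuits of unrestricted depth the bounds are still $\Omega(n/\log n)$ and $n+1$. Depth enters our proof because a block is used up once it has been fixed in a way that depends on the address, and each level needs new blocks. By Theorem 2, a circuit with $O(n/\log n)$ threshold gates would need data depth $\Omega((\log n)^{1/4}/\log^* n)$.

In constant depth, the remaining power of $\log^* n$ comes from the gates that Lemma 1 leaves unsettled. We expect the true complexity to be $\Theta(n)$. It would be enough to settle a whole level with a bounded number of blocks and at an entropy cost linear in the number of gates.

Nothing here improves the $\Omega(n^{1/4})$ bound of [8] for sigmoidal circuits. Theorem 4 shows that an extension of the depth-two bound of [9] to larger constant depth could give at most $\Omega(n/\log n)$ for SELECTION.

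## References

[1] R. Ahlswede, P. Gács, and J. Körner. Bounds on conditional probabilities with applications in multi-user communication. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 34:157–177, 1976.

[2] E. B. Baum and D. Haussler. What size net gives valid generalization? *Neural Computation*, 1:151–160, 1989.

[3] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 45:1835–1869, 2016.

[4] H. D. Gröger and G. Turán. On linear decision trees computing Boolean functions. In *Proc. 18th International Colloquium on Automata, Languages and Programming*, pages 707–718, 1991.

[5] R. Impagliazzo, L. A. Levin, and M. Luby. Pseudo-random generation from one-way functions. In *Proc. 21st ACM Symposium on Theory of Computing*, pages 12–24, 1989.

[6] V. Jain, A. Sah, and M. Sawhney. Anticoncentration versus the number of subset sums. *Advances in Combinatorics*, 2021.

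[7] D. M. Kane and R. Williams. Super-linear gate and super-quadratic wire lower bounds for depth-two and depth-three threshold circuits. In *Proc. 48th ACM Symposium on Theory of Computing*, 2016. arXiv:1511.07860.

[8] P. Koiran. VC dimension in circuit complexity. In *Proc. 11th IEEE Conference on Computational Complexity*, 1996.

[9] J. Li, D. Reichman, R. Williams, and T. Wu. New gate, weight and wire complexity bounds for sigmoid neural networks. arXiv:2611.21910, 2026.

[10] W. Maass. Neural nets with superlinear VC dimension. *Neural Computation*, 6:877–884, 1994.

[11] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[12] J. Nederlof, J. Pawlewicz, C. M. F. Swennenhuis, and K. Węgrzycki. A faster exponential time algorithm for bin packing with a constant number of bins via additive combinatorics. In *Proc. 32nd ACM-SIAM Symposium on Discrete Algorithms*, 2021.

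[13] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, Paris, 1985.

[14] V. P. Roychowdhury, A. Orlitsky, and K.-Y. Siu. Lower bounds on threshold and related circuits via communication complexity. *IEEE Transactions on Information Theory*, 40:467–474, 1994.

[15] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.
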